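# Simulating Exact Matching for Sensitivity Analysis in Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbaum's sensitivity analysis presumes exact matching, which is unavailable with continuous or numerous covariates. We give conditions under which exact matching can be simulated. Using a reserve of unmatched controls, we replace some or all matched control outcomes by synthetic values, so that the whole study is close in total variation to an exactly matched one. Up to that distance, every analysis of the corrected outcomes has the size and power it would have under exact matching. The finite-sample guarantee requires a checkable spectral condition on the design and an approximately linear probability model for control outcomes, with probabilities away from zero and one.

For a binary outcome that is linear in $K$ features satisfying norm and second-moment bounds, $n$ treated units need only $n+K$ controls up to logarithmic factors, even if no two units are close. This is optimal up to those factors. Adaptive permutation inference, in contrast, can need order $nK$ external units to be valid for all statistics. For $d$ continuous covariates with a local surplus of controls, bounded positive densities and mild regularity in the outcome, altering a vanishing fraction of outcomes suffices when the covariate smoothness exceeds $d/2$, and no correction works uniformly otherwise. The main tool converts bounded observations with a linear mean into an almost exactly Gaussian estimate, in dimension nearly as large as the sample size. The logarithmic factors are large, so the results are theoretical.

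## 1. Introduction

A matched observational study compares treated units with controls that resemble them in observed covariates. The units may still differ in ways that were not recorded, so the comparison is usually accompanied by a sensitivity analysis. The standard framework is that of Rosenbaum (1987, 2002). It permits any test statistic and bounds unmeasured confounding by one parameter $\Gamma$. Its sampling model, however, draws each control from the controls having exactly the covariates of its treated partner.

Real matches are inexact, and this can invalidate the usual tests (Guo and Rothenhäusler, 2023). Jin (2026) proved that the paired difference-in-means test remains asymptotically valid after optimal quadratic matching on at most three continuous covariates, and that it can fail with four. Kim et al. (2022) obtained validity for all binned statistics when the bins are sufficiently fine. Bias-corrected matching estimators allow more covariates, but they target particular averages (Abadie and Imbens, 2011; Holzmann and Meister, 2024).

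Li (2024) conditioned on all covariates and treatment assignments and took the outcomes as the source of randomness. This accommodates any outcome-blind matching algorithm, but the resulting $\Gamma$ mixes confounding with matching quality. His adaptive version separates the two by estimating the outcome density on external data, much as Pimentel and Huang (2024) estimate the propensity score. The estimation error then remains in $\Gamma$, and its effect can accumulate over matched sets; see also Berrett et al. (2020).

In this paper we ask whether the study that Rosenbaum assumed can be produced from the study that was observed. Li's viewpoint makes the question precise. Given the design, we need independent draws from the unknown control outcome distribution at the covariates of the treated units. Our results are as follows.

* Under approximate linear probability models and a spectral condition on the design, such draws can be produced with total variation error $1/N$ plus the approximation error, where $N$ is the sample size (Theorems 2 and 5). The covariate space is arbitrary.
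* For binary outcomes with $K$ well-conditioned features and $n$ treated units, the number of controls required is $n+K$ up to logarithmic factors (Corollary 1 and Theorem 3). Adaptive permutation inference can require order $nK$, whatever the estimator (Theorem 4).
* Under the density, overlap and regularity conditions of §4.2, smoothness $s>d/2$ is necessary and sufficient, and a vanishing reserve is enough (Theorem 6).

The main new ingredient is Theorem 1, which builds a Gaussian estimate by a recursion that produces more precision than it consumes. Several of its components are borrowed. Converting bits into Gaussians and then applying a linear map is a device of average-case reductions (Ma and Wu, 2015; Brennan and Bresler, 2020), where each bit has one of two known means. Here the means range over an unknown point of a high-dimensional space. Signed kernels are used for reductions by Lou, Bresler and Pananjady (2024). The linear step is the comparison of normal experiments in Hansen and Torgersen (1974). Sampling from unbiased probability estimates is standard for Bernoulli factories (Łatuszyński et al., 2011). Axelrod et al. (2024) and Cui and Liu (2025) study other problems in which sampling is easier than estimation.

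## 2. Notation, Framework and Assumptions

### 2.1. Data before matching

Unit $j\in\{1,\dots,N\}$ has covariate $X_j$, treatment indicator $Z_j$, potential outcomes $(Y_j^1,Y_j^0)$ and observed outcome $Y_j=Y_j^{Z_j}$.

**Assumption 1.** The vectors $(Y_j^1,Y_j^0,X_j,Z_j)$ are i.i.d., and $\pi(x,y)=\mathbb P(Z=1\mid X=x,Y^0=y)$ lies in $(0,1)$.

Let $p(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $Z=0$. Our outcome models concern only this observable law. The null hypothesis of no effect is $H_0:Y^1=Y^0$, and the sensitivity model is

$$
\frac{\pi(x,y)/\{1-\pi(x,y)\}}{\pi(x,y')/\{1-\pi(x,y')\}}\le\Gamma\qquad\text{for all }x,y,y'. \tag{1}
$$

This compares units with the same covariates, so it measures unmeasured confounding alone.

### 2.2. Matching and corrections

Without looking at outcomes, the investigator sets aside a *reserve* $\mathcal R$ of controls and matches other controls to treated units without replacement, with one treated unit per set. The *design* $\mathcal D$ consists of all $(X_j,Z_j)$, the reserve and the matching. Index the treated–control links by $i=1,\dots,n$, where $n\le N$. Link $i$ has treated covariate $x_i$, control covariate $x_i'$ and control outcome $Y_i'$.

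A *correction* is a randomized map from $\mathcal D$ and the control outcomes to values $\tilde Y_1,\dots,\tilde Y_n$. Its *error* is

$$
\Delta=d_{\rm TV}\Big\{\mathcal L(\tilde Y_1,\dots,\tilde Y_n\mid\mathcal D),\ \bigotimes_{i=1}^n p(\cdot\mid x_i)\Big\}.
$$

The product law is that of the controls in an exactly matched study. The analysis uses $\tilde Y_i$ as the outcome of a control with covariate $x_i$. It may use $\mathcal D$ and the treated outcomes. It may not otherwise use the control outcomes or the random choices made by the correction.

### 2.3. Sensitivity analysis after a correction

Within each set, sort the treated outcome together with the $\tilde Y_i$, breaking ties at random, and record the position of the treated outcome. A test statistic is any function of $\mathcal D$, the sorted values and these positions. Rosenbaum's $p$-value $P_\Gamma$ is its largest upper tail probability over all laws under which the positions are independent and have within-set probability ratios at most $\Gamma$.

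**Proposition 1.** Under Assumption 1, and given $\mathcal D$:

(i) the probability of any event involving the $\tilde Y_i$ and the potential outcomes of the treated units is within $\Delta$ of its probability under exact matching;

(ii) if $H_0$ and (1) hold, then $\mathbb P(P_\Gamma\le\alpha\mid\mathcal D)\le\alpha+\Delta$ for every test statistic and every $\alpha$.

Part (i) transfers power and coverage as well as size. It remains to construct corrections with small $\Delta$. All proofs are in the supplementary material. We write $A\preceq B$ when $B-A$ is positive semidefinite.

## 3. Binary outcomes

### 3.1. An almost exactly Gaussian estimate

**Theorem 1.** There is an absolute constant $\lambda_0$ such that the following holds for every integer $\lambda\ge\lambda_0$. Let $B_1,\dots,B_M$ be independent variables in $[0,1]$ with $\mathbb EB_j=\theta^\top\phi_j$, where $\phi_j\in\mathbb R^K$ are known. Suppose that $\Sigma=\sum_j\phi_j\phi_j^\top$ is invertible and $\max_j\phi_j^\top\Sigma^{-1}\phi_j\le\lambda^{-5}$. Then a randomized map, depending only on $\lambda$ and the $\phi_j$, turns $B_1,\dots,B_M$ into a vector $G$ with

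$$
d_{\rm TV}\{\mathcal L(G),\ \mathcal N(\theta,\lambda^{10}\Sigma^{-1})\}\le Me^{-\lambda/5}.
$$

The laws of the $B_j$ are otherwise unknown and may differ. With $\lambda$ a multiple of $\log M$, the dimension can be of order $M/\log^5M$.

Here is the idea. One bit with mean $\mu$ cannot be turned into $\mathcal N(\tau\mu,1)$, because any output law is affine in $\mu$. An independent noisy Gaussian measurement of $\mu$ can supply the missing nonlinear terms, and it is needed for only a small random subset of the units. A Gaussian estimate of $\theta$ can be split into such measurements. The precision spent on them is smaller than the precision obtained from the converted bits. We can therefore start with essentially no information and quadruple the precision with each fresh batch of units.

From now on $\lambda_0$ is a sufficiently large absolute integer and $\lambda=\max\{\lambda_0,\lceil20\log N\rceil\}$.

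### 3.2. Correcting a matched design

Let $Y\in\{0,1\}$. Choose features $\phi(x)\in\mathbb R^K$ and a replacement probability $\eta\in(0,1]$. Define

$$
\Sigma=\sum_{j\in\mathcal R}\phi(X_j)\phi(X_j)^\top,\qquad
\psi_i=\phi(x_i')+\frac{\phi(x_i)-\phi(x_i')}{\eta}. \tag{2}
$$

When $\eta=1$ no matched outcome is retained. In that case we may put every control in the reserve and set $x_i'=x_i$.

**Condition 1.** The matrix $\Sigma$ is invertible. Each of the matrices $\phi(X_j)\phi(X_j)^\top$ for $j\in\mathcal R$, $\psi_i\psi_i^\top$ for $i\le n$, and $\eta\sum_i\psi_i\psi_i^\top$ is $\preceq\lambda^{-16}\Sigma$.

This condition involves only the design. It can hold because the reserve is large, or because the matches are close and $\eta$ is small.

The correction has three steps.

1. Apply Theorem 1 to the reserve to obtain $G$.
2. Select each link independently with probability $\eta$. Split $G$ into independent measurements $W_i\sim\mathcal N(\theta^\top\psi_i,\lambda^{-4})$ for the selected links, using Lemma A1.
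3. For a selected link, draw $\tilde Y_i$ as a Bernoulli variable with probability $W_i$ clipped to $[0,1]$. For any other link, keep $\tilde Y_i=Y_i'$.

The replacements overshoot by the amount that cancels the mismatch, since $(1-\eta)\phi(x_i')+\eta\psi_i=\phi(x_i)$.

For a working model $p_\theta$, define the approximation error

$$
\mathcal E_\theta=\sum_x\chi^2\{p(\cdot\mid x)\,\|\,p_\theta(\cdot\mid x)\}, \tag{3}
$$

where $x$ runs through the list of all control covariates and $x_1,\dots,x_n$. In this section $p_\theta(\cdot\mid x)$ is Bernoulli with mean $\theta^\top\phi(x)$.

**Theorem 2.** Under Assumption 1 and Condition 1, the correction has error

$$
\Delta\le N^{-1}+\mathcal E_\theta^{1/2}
$$

for every $\theta$ such that $\theta^\top\phi(X_j)$ for all controls $j$, and $\theta^\top\psi_i$ for all links $i$, lie in $[\lambda^{-1},1-\lambda^{-1}]$.

When the model is correct, every version of Rosenbaum's test thus has size at most $\alpha+1/N$, with no inflation of $\Gamma$.

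### 3.3. The number of controls required

Condition on the treatment indicators. Suppose there are $n$ treated units, each with one link, and $M=N-n$ controls. Write $q(x)=p(1\mid x)$.

**Corollary 1.** Suppose that Assumption 1 holds and, for some $L\ge1$,

$$
\mathbb E(\phi\phi^\top\mid Z=0)=I_K,\qquad \mathbb E(\phi\phi^\top\mid Z=1)\preceq LI_K,\qquad \sup_x\|\phi(x)\|_2^2\le LK.
$$

Suppose that some $\theta^\top\phi$ takes values in $[\lambda^{-1},1-\lambda^{-1}]$ and is uniformly within $\epsilon_K$ of $q$. If

$$
M\ge L\lambda^{18}(n+K),
$$

then the correction with $\eta=1$ has $\mathbb E\Delta\le2/N+(2\lambda N)^{1/2}\epsilon_K$.

No control needs to be near any treated unit. The corollary also applies to nonparametric classes. If features satisfying these bounds with fixed $L$ give $\epsilon_K=O(K^{-a})$ for some $a>1/2$, take $K$ of order $M^b$ with $1/(2a)<b<1$. Then $\mathbb E\Delta\to0$ as $M\to\infty$, provided $M\ge2L\lambda^{18}n$.

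The next result shows that a comparison of Gram matrices cannot be avoided.

**Theorem 3.** Fix a design, and let the first feature be the constant one. Suppose that a correction has $\Delta<1/100$ whenever $q=\theta^\top\phi$ takes values in $[1/4,3/4]$ on the sample. Then

$$
\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top\preceq1250\sum_{j:Z_j=0}\phi(X_j)\phi(X_j)^\top .
$$

In particular, if the feature vectors in this display span $\mathbb R^K$, there are at least $(n+K)/1251$ controls.

### 3.4. Comparison with adaptive permutation inference

Consider matched pairs under $H_0$ with no confounding. Given that pair $i$ is discordant, its treated unit has outcome one with probability

$$
\rho_i=\frac{q(x_i)\{1-q(x_i')\}}{q(x_i)\{1-q(x_i')\}+q(x_i')\{1-q(x_i)\}}.
$$

At $\Gamma=1$, the adaptive test of Li (2024) permutes the discordant pairs independently, using estimates $\hat\rho_i$. We allow these to be any functions of the design and of an independent external sample of size $M$.

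**Theorem 4.** Let $X$ be uniform on $\{-1,1\}^K$, let $Z$ be independent of $(X,Y^0)$, and let $H_0$ hold. Let $q(x)=1/2+\theta^\top x$ with $\|\theta\|_1\le1/4$. Form $n$ pairs from $N$ units by any outcome-blind algorithm, and suppose that, as $N\to\infty$,

$$
\log N=o(K),\qquad K=o(n),\qquad M=o(nK).
$$

For any estimators $\hat\rho_i$ and any level $\alpha\in(0,1)$, there is a sequence of $\theta$ along which the adaptive test rejects with probability tending to one, when its statistic is the sum of the treated outcomes weighted by $\rho_i-\hat\rho_i$.

The weights depend on $\theta$ and on the estimates. The theorem therefore concerns validity over all statistics, and does not say that a particular prespecified statistic fails.

In the same model, Corollary 1 applies with features $(1,X)$, $L=1$ and no approximation error. For $K$ of order $n^{0.9}$, for example, the requirement falls from order $n^{1.9}$ units to $n$ times a power of $\log N$.

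## 4. General outcomes

### 4.1. A dyadic working model

Let the control outcomes lie in $[0,1)$, possibly after a fixed transformation. An outcome with finitely many values is covered by partitioning $[0,1)$ into dyadic intervals and spreading each value uniformly over one of them.

Fix $T$ with $2^T\le N$. A *node* of level $\ell$ is a dyadic interval of length $2^{-\ell}$, and $v_\ell(y)$ is the one containing $y$. Put $r_\ell(y,w)=2w$ if $y$ lies in the right half of $v_\ell(y)$, and $r_\ell(y,w)=2(1-w)$ otherwise. Given features $\phi_\ell$ for each level, define

$$
p_\theta(y\mid x)=\prod_{\ell=0}^{T-1}r_\ell\big\{y,\ \theta_{v_\ell(y)}^\top\phi_\ell(x)\big\}. \tag{4}
$$

Thus each binary digit of the outcome follows a linear probability model given the earlier digits. Define $\Sigma_\ell$ and $\psi_{i\ell}$ by (2) with $\phi_\ell$ in place of $\phi$, and let

$$
\Psi_{i\ell}=\phi_\ell(x_i')\phi_\ell(x_i')^\top+\psi_{i\ell}\psi_{i\ell}^\top,\qquad
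p_i^*=p_\theta(\cdot\mid x_i')+\frac{p_\theta(\cdot\mid x_i)-p_\theta(\cdot\mid x_i')}{\eta}.
$$

**Condition 2.** For each $\ell<T$, the matrix $\Sigma_\ell$ is invertible and $\eta\sum_i\Psi_{i\ell}\preceq\lambda^{-40}\Sigma_\ell$. Moreover, every $\Psi_{i\ell}$, and every $\phi_\ell(X_j)\phi_\ell(X_j)^\top$ with $j\in\mathcal R$, is $\preceq2^{-\ell}\lambda^{-40}\Sigma_\ell$.

**Theorem 5.** Under Assumption 1 and Condition 2, there is a correction that replaces each $Y_i'$ with probability $\eta$, does not depend on $\theta$, and has

$$
\Delta\le N^{-1}+\mathcal E_\theta^{1/2}
$$

for every $\theta$ such that $p_\theta(\cdot\mid X_j)$ for all controls $j$, and $p_i^*$ for all links $i$, take values in $[\lambda^{-1},\lambda]$.

The correction applies Theorem 1 at every node. It then draws the replacements from $p_i^*$ by rejection sampling with unbiased density estimates.

### 4.2. Smooth outcome distributions

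We now let the treated and control groups have comparable sizes. For $s>0$ and $r=\lceil s\rceil-1$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^d$. It is the sum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$. Fix $d$, $s$, $L\ge4$ and $\beta>1/2$.

**Assumption 2.** The covariate has a density on $[0,1]^d$ with values in $[1/L,L]$, and $\mathbb P(Z=1\mid X)\le1/2-1/L$. The density $p(y\mid x)$ takes values in $[1/L,L]$ and satisfies $\|p(y\mid\cdot)\|_s\le L$. Whenever $y$ and $y'$ share a node of level $\ell$,

$$
\|p(y\mid\cdot)-p(y'\mid\cdot)\|_s\le L2^{-\ell\beta}.
$$

The bound on the propensity score excludes the local shortage of controls studied by Sävje (2022). Neither the propensity score nor the covariate density needs to be smooth.

**Theorem 6.** Consider the class of distributions satisfying Assumptions 1 and 2.

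(i) If $s>d/2$, the following holds uniformly over the class for some $\varepsilon>0$. Put each control in the reserve independently with probability $N^{-\varepsilon}$. With probability $1-O(N^{-1})$, all treated units can be paired with distinct remaining controls within supremum distance $N^{\varepsilon-1/d}$. On the same event, every such outcome-blind matching has a correction with $\eta=N^{-2\varepsilon}$ and $\Delta=O(N^{-\varepsilon})$.

(ii) If $s\le d/2$, any sequence of corrections supplying one value for each treated unit has $\liminf_N\sup\mathbb E\Delta>0$, where the supremum is over the class.

In part (i), all treated units are retained and almost all matched outcomes are unchanged. The threshold $d/2$ is familiar from the asymptotic equivalence of Gaussian regression and white noise (Brown and Low, 1996; Reiß, 2008). The lower bound follows the idea of Brown and Zhang (1998).

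## 5. Extensions

### 5.1. Other hypotheses and test inversion

Our corrections use neither the treated outcomes nor the null hypothesis. One corrected data set therefore serves for every hypothesized constant effect, and the tests can be inverted. By Proposition 1(i), any confidence statement about average effects or effect quantiles among the treated that is valid under exact matching loses at most $\Delta$ in coverage.

### 5.2. Covariate adjustment

Theorem 1 also gives a regression adjustment whose estimation error becomes independent noise with a known law.

**Corollary 2.** Under Assumption 1, suppose that the control outcomes lie in $[0,1]$ and satisfy $Y=\theta^\top\phi(X)+e$, where among controls $e$ is centered and independent of $X$. Suppose that $\Sigma$ in (2) is invertible, that $\phi(X_j)^\top\Sigma^{-1}\phi(X_j)\le\lambda^{-5}$ for $j\in\mathcal R$, and that $\sigma>0$ satisfies

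$$
\sum_i\{\phi(x_i)-\phi(x_i')\}\{\phi(x_i)-\phi(x_i')\}^\top\preceq\sigma^2\lambda^{-10}\Sigma .
$$

Then one can simulate, within total variation $1/N$, an exactly matched study of the outcome $Y$ plus independent $\mathcal N(0,\sigma^2)$ noise. If $H_0$ and (1) hold for $Y$, they hold for the noisy outcome.

The law of $e$ can be unknown and need not have a density.

## 6. Discussion

Under the conditions above, inexact matching can be corrected once, before a test statistic or a null hypothesis is chosen. Three limitations remain. First, the powers of $\lambda$ are far too large for practice, and we do not know whether they can be replaced by constants. Second, the working models are linear on the probability scale, so logistic models are covered only through $\mathcal E_\theta$. Third, the correction is randomized, and its guarantee requires that it be run once and that the analysis not learn which outcomes were replaced.

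# Supplementary Material

We repeatedly use the fact that randomized maps do not increase total variation. If a step requires a matrix inequality that fails, the step returns an arbitrary value, and we add the failure probability to the error. The positive constants $c,C$ are absolute, except in §A4, where they may depend on $d,s,\beta,L$.

## A1. Preliminary results

### A1.1. Three lemmas

**Lemma A1 (splitting).** Let $G\sim\mathcal N(\theta,\Omega^{-1})$, and suppose that $\sigma^{-2}\sum_ja_ja_j^\top\preceq\Omega$. Without knowing $\theta$, one can generate from $G$ independent variables $W_j\sim\mathcal N(\theta^\top a_j,\sigma^2)$.

*Proof.* Let $A$ have rows $a_j^\top$. The hypothesis says $\|A\Omega^{-1/2}\|_{\rm op}\le\sigma$. Add to $AG$ an independent centered Gaussian vector with covariance $\sigma^2I-A\Omega^{-1}A^\top$. ∎

**Lemma A2 (matrix Chernoff bounds; Tropp, 2012, Theorem 1.1).** Let $S$ be a positive definite $K\times K$ matrix, and let $H_j$ be independent random matrices with $0\preceq H_j\preceq RS$.

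* If $\sum_j\mathbb EH_j\succeq mS$, then $\sum_jH_j\succeq mS/2$ except with probability at most $Ke^{-m/(8R)}$.
* If $\sum_j\mathbb EH_j\preceq mS$, then $\sum_jH_j\preceq2mS$ except with probability at most $Ke^{-m/(3R)}$.

**Lemma A3.** Fix $\mathcal D$. If a correction has error at most $\Delta_0$ when the control law is $p_\theta$, then its error under $p$ is at most $\Delta_0+\mathcal E_\theta^{1/2}$.

*Proof.* Write $\mathcal E_\theta=\mathcal E'+\mathcal E''$, the sums over the controls and over the links. Use Pinsker's inequality and the bound of the Kullback–Leibler divergence by $\chi^2$. Changing $p_\theta$ to $p$ moves the input law by at most $(\mathcal E'/2)^{1/2}$ and the target law by at most $(\mathcal E''/2)^{1/2}$. The sum of these is at most $\mathcal E_\theta^{1/2}$. ∎

### A1.2. Proof of Proposition 1

The design is a function of the covariates, the assignments and independent randomness. Given $\mathcal D$, the potential outcomes of different units are therefore independent. Hence $(\tilde Y_i)$ is independent of the potential outcomes of the treated units, which gives (i).

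For (ii), consider an exactly matched set with covariate $x$. Under $H_0$, Bayes' rule shows that the treated outcome has density proportional to $\pi(x,y)/\{1-\pi(x,y)\}$ relative to $p(\cdot\mid x)$. Given the sorted outcomes, the probability that it occupies a position is thus proportional to these odds at that position; compare Li (2024, §A1). The sets are independent. By (1), the true conditional law is among those over which $P_\Gamma$ is maximized. So $P_\Gamma$ is valid under exact matching, and (i) finishes the proof. ∎

## A2. Technical details for binary outcomes

### A2.1. Proof of Theorem 1

**Step 1: converting one observation.** Let $0<\tau\le\lambda^{-4}$. Take independent variables $B\in[0,1]$ with mean $\mu$, $U\sim\text{Bernoulli}(\lambda^{-3})$ and $W\sim\mathcal N\{\mu,(\lambda\tau)^{-2}\}$. Let $g_\omega$ be the $\mathcal N(0,\omega)$ density and $g=g_1$. Define

$$
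D(z,w)=-\tau\int_0^1g'_{1-u^2/\lambda^2}(z-u\tau w)\,du,\qquad f(z)=g(z)+\lambda^3\,UB\,D(z,W).
$$

The function $f$ integrates to one, and it involves $W$ only if $U=1$. Since $u\tau W\sim\mathcal N(u\tau\mu,u^2/\lambda^2)$, Gaussian convolution gives

$$
\mathbb Ef(z)=g(z)-\tau\mu\int_0^1g'(z-u\tau\mu)\,du=g(z-\tau\mu). \tag{A1}
$$

We next bound the negative part $f_-$. For $\omega\in[1/2,1]$ and any $a$,

$$
|g_\omega'(z-a)|\le\omega^{-3/2}|z-a|\,e^{za}g(z).
$$

Suppose that $|\tau W|\le2\lambda^{-1/2}$. For $|z|\le\lambda^{1/2}$ we obtain

$$
\lambda^3|D(z,W)|\le C\lambda^{3}\tau\lambda^{1/2}g(z)\le g(z),
$$

so $f(z)\ge0$ there. The remaining $z$ contribute at most $\sup_\omega2g_\omega(\lambda^{1/2}-1)\le e^{-\lambda/4}$ to $\int f_-$.

The event $|\tau W|>2\lambda^{-1/2}$ has probability at most $2e^{-\lambda/2}$, and always $\int f_-\le2\lambda^3\tau g_{1/2}(0)\le1$. Therefore $\mathbb E\int f_-\le3e^{-\lambda/4}$.

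Draw $V$ from the density $f_+/\int f_+$, whose $L^1$ distance from $f$ is $2\int f_-$. By (A1),

$$
d_{\rm TV}\{\mathcal L(V),\mathcal N(\tau\mu,1)\}\le3e^{-\lambda/4}. \tag{A2}
$$

**Step 2: batches.** Assign the units independently and uniformly to $\lambda$ batches, with Gram matrices $S_1,\dots,S_\lambda$. By Lemma A2 with $R=\lambda^{-5}$,

$$
\Sigma/(2\lambda)\preceq S_k\preceq2\Sigma/\lambda\qquad\text{for all }k,
$$

except with probability $2\lambda Ke^{-\lambda^4/8}$. Fix such a partition. For $k=0,\dots,\lambda$, put

$$
\tau_k=2^{k-\lambda}\lambda^{-4},\qquad\Omega_k=\tau_k^2\Sigma/(2\lambda).
$$

**Step 3: the recursion.** Draw $G_0\sim\mathcal N(0,\Omega_0^{-1})$ without using the data. Since $\theta^\top\Sigma\theta\le M$, its law is within $M^{1/2}2^{-\lambda}$ of $\mathcal N(\theta,\Omega_0^{-1})$.

Suppose that we hold $G_{k-1}\sim\mathcal N(\theta,\Omega_{k-1}^{-1})$, independent of batch $k$. Draw independent $U_j\sim\text{Bernoulli}(\lambda^{-3})$ for the units of this batch. By Lemma A2 with $m=2\lambda^{-4}$, except with probability $Ke^{-2\lambda/3}$,

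$$
(\lambda\tau_k)^2\sum_jU_j\phi_j\phi_j^\top\preceq4\lambda^{-2}\tau_k^2\Sigma=16\lambda^{-2}\tau_{k-1}^2\Sigma\preceq\Omega_{k-1}.
$$

The last inequality uses $\lambda\ge32$. Given such $(U_j)$, Lemma A1 supplies independent $W_j\sim\mathcal N\{\theta^\top\phi_j,(\lambda\tau_k)^{-2}\}$ for the units with $U_j=1$. These are independent of the outcomes in the batch. Up to the failure probability, the triples $(B_j,U_j,U_jW_j)$ are therefore independent across $j$ and have the law required in Step 1.

Apply Step 1 to every unit of the batch, with $\tau=\tau_k$. By (A2), at a cost of $3e^{-\lambda/4}$ per unit we may regard the outputs $V_j$ as independent $\mathcal N(\tau_k\theta^\top\phi_j,1)$ variables. Then

$$
\tau_k^{-1}S_k^{-1}\sum_j\phi_jV_j\sim\mathcal N\{\theta,(\tau_k^2S_k)^{-1}\}.
$$

This covariance is $\preceq\Omega_k^{-1}$. Adding independent Gaussian noise gives $G_k\sim\mathcal N(\theta,\Omega_k^{-1})$, which does not involve the later batches.

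Finally, $\Omega_\lambda=\lambda^{-9}\Sigma/2\succeq\lambda^{-10}\Sigma$, so one more addition of noise gives $G$. Each round is a randomized map, so the errors add. Since $K\le M$, their total is at most

$$
2\lambda Ke^{-\lambda^4/8}+M^{1/2}2^{-\lambda}+\lambda Ke^{-2\lambda/3}+3Me^{-\lambda/4}\le Me^{-\lambda/5}.\qquad∎
$$

### A2.2. Proof of Theorem 2

By Lemma A3 we may assume $p=p_\theta$. By Theorem 1, at cost $Ne^{-\lambda/5}$ we may take $G\sim\mathcal N(\theta,\lambda^{10}\Sigma^{-1})$, independent of the $Y_i'$.

Let $U_i$ indicate the selected links. Apply Lemma A2 with $R=\lambda^{-16}$ and $m=\lambda^{-15}$. Except with probability $Ke^{-\lambda/3}$,

$$
\lambda^4\sum_iU_i\psi_i\psi_i^\top\preceq2\lambda^{-11}\Sigma\preceq\lambda^{-10}\Sigma .
$$

By Lemma A1, at that further cost we may take all $U_i$, $W_i$ and $Y_i'$ to be independent.

The mean of $W_i$ lies at least $\lambda$ standard deviations inside $[0,1]$, so clipping changes it by at most $e^{-\lambda}$. The $\tilde Y_i$ are now independent Bernoulli variables whose means are within $e^{-\lambda}$ of

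$$
(1-\eta)\theta^\top\phi(x_i')+\eta\,\theta^\top\psi_i=\theta^\top\phi(x_i).
$$

The total error is at most $3Ne^{-\lambda/5}\le1/N$. ∎

### A2.3. Proofs of Corollaries 1 and 2

For Corollary 1, apply Lemma A2 with $S=I_K$ and $R=LK$. Except with probability $Ke^{-M/(8LK)}+Ke^{-\lambda/3}\le1/N$,

$$
\Sigma\succeq(M/2)I_K,\qquad\sum_i\phi(x_i)\phi(x_i)^\top\preceq2L(n+\lambda K)I_K.
$$

Both $LK$ and $2L(n+\lambda K)$ are at most $\lambda^{-16}M/2$, so Condition 1 holds with $\eta=1$. Each of the $N$ terms in (3) is at most $2\lambda\epsilon_K^2$. Theorem 2 gives the result.

For Corollary 2, Theorem 1 and Lemma A1 give, within total variation $1/N$, independent variables

$$
W_i\sim\mathcal N\big[\theta^\top\{\phi(x_i)-\phi(x_i')\},\ \sigma^2\big]
$$

that are independent of the matched outcomes. Then $Y_i'+W_i$ has law $p(\cdot\mid x_i)*\mathcal N(0,\sigma^2)$. Add independent $\mathcal N(0,\sigma^2)$ noise to each treated outcome. Adding the same noise to both potential outcomes preserves $H_0$. The treatment probability given $x$ and the noisy control potential outcome is an average of $\pi(x,\cdot)$, so (1) is also preserved. ∎

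### A2.4. Proof of Theorem 3

The Hellinger affinity of Bernoulli laws with means $1/2$ and $1/2+a$ is at most $1-a^2/2$. Hence

$$
d_{\rm TV}\Big\{\bigotimes_i\text{Bernoulli}(\tfrac12),\ \bigotimes_i\text{Bernoulli}(\tfrac12+a_i)\Big\}\ge1-e^{-\sum_ia_i^2/2}. \tag{A3}
$$

If the claimed matrix inequality fails, some vector $u$ satisfies

$$
\sum_i\{u^\top\phi(x_i)\}^2=\frac1{16},\qquad\sum_{j:Z_j=0}\{u^\top\phi(X_j)\}^2<\frac1{20000}.
$$

Both $q=1/2$ and $q=1/2+u^\top\phi$ take values in $[1/4,3/4]$ at the controls and at the $x_i$, which are the only covariates entering the problem. By Pinsker's inequality, their control outcome laws are within $1/100$. By (A3), their target laws are more than $3/100$ apart. The correction cannot have error below $1/100$ under both.

The constant feature now shows that there are at least $n/1250$ controls. The inequality also places every $\phi(x_i)$ in the span of the control features. Under the spanning assumption there are thus at least $K$ controls. ∎

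### A2.5. Proof of Theorem 4

Let $\Lambda$ be the sum of $(\rho_i-\hat\rho_i)^2$ over the discordant pairs. Condition on the design, the external sample and the sorted outcomes. The true mean of the statistic exceeds its reference mean by $\Lambda$, and both variances are at most $\Lambda/4$. By Chebyshev's inequality, the $p$-value is at most $1/\Lambda$ with probability at least $1-1/\Lambda$. It therefore suffices to find a prior on $\theta$ under which $\Lambda\to\infty$ in probability.

Since $\log N=o(K)$, Hoeffding's inequality shows that any two units differ in at least $K/4$ coordinates, with probability tending to one. Fix such a design; the law of the design does not depend on $\theta$. Put $a=1/\{8\max(K,M^{1/2})\}$, so that $nKa^2\to\infty$. Draw the coordinates of $\theta$ independently, each equal to $a$ times a variable with density proportional to $(1-z^2)^2$ on $[-1,1]$.

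Fix a pair $i$, and let $u=(x_i-x_i')/\|x_i-x_i'\|_2$. For $0\le t\le a$ we have $\|\theta+tu\|_1\le1/4$. The square root of the prior density has a square-integrable derivative in each coordinate. Shifting the prior by $tu$ thus moves it by at most $Ct/a$ in Hellinger distance, and so in total variation. Changing $\theta$ to $\theta+tu$ moves the law of the external sample $\mathcal S$ by at most $CtM^{1/2}\le Ct/a$, because $\mathbb E(u^\top X)^2=1$. It follows that

$$
d_{\rm TV}\{\mathcal L(\theta+tu,\mathcal S),\ \mathcal L(\theta,\mathcal S)\}\le Ct/a. \tag{A4}
$$

Also $u^\top x_i=-u^\top x_i'\ge K^{1/2}/2$. Hence $\rho_i(\theta+tu)$ increases in $t$ at rate at least $2cK^{1/2}$. For $\gamma\in(0,1)$, the events

$$
\big\{|\rho_i(\theta+k\gamma^2au)-\hat\rho_i|<c\gamma^2aK^{1/2}\big\},\qquad k=0,\dots,\lfloor1/\gamma\rfloor,
$$

are therefore disjoint. By (A4), each has probability within $C\gamma$ of that of the first. So the first has probability at most $(C+1)\gamma$.

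Let $\gamma\to0$ slowly enough that $\gamma^4nKa^2\to\infty$. By Markov's inequality, with probability tending to one, at least $n/2$ pairs have $|\rho_i-\hat\rho_i|\ge c\gamma^2aK^{1/2}$. Given $\theta$, $\mathcal S$ and the design, the pairs are independently discordant, each with probability at least $3/8$. Thus $\Lambda\to\infty$ in probability. ∎

## A3. Technical details for general outcomes

We prove Theorem 5. By Lemma A3 we may assume $p=p_\theta$. Let $K_\ell$ be the dimension of $\phi_\ell$. Summing the reserve leverages in Condition 2 gives $2^\ell K_\ell\le N$. Also $T\le\lambda$.

**Step 1: one Gaussian estimate per node.** For a node $v$ of level $\ell$, let $S_v$ be the Gram matrix of $\phi_\ell$ over the reserve units with $Y_j\in v$. Each reserve unit falls in $v$ with probability at least $2^{-\ell}/\lambda$. By Lemma A2,

$$
S_v\succeq2^{-\ell}\Sigma_\ell/(2\lambda)
$$

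for all nodes of this level, except with probability $Ne^{-\lambda}$. On this event the leverages within each node are at most $2\lambda^{-39}\le\lambda^{-5}$.

Process the levels in increasing order. At level $\ell$, condition on the level-$\ell$ nodes of all reserve outcomes and on all randomness used earlier. The indicators of falling in the right half are then independent, with means $\theta_v^\top\phi_\ell(X_j)$. Apply Theorem 1 within each node and add noise. At a further cost of $Ne^{-\lambda/5}$, this gives independent vectors

$$
G_v\sim\mathcal N(\theta_v,\ \lambda^{12}2^\ell\Sigma_\ell^{-1}).
$$

This law does not depend on the conditioning variables, which determine the outputs of the earlier levels. At total cost $2\lambda Ne^{-\lambda/5}$, we may therefore take the $G_v$ of all levels to be independent with these laws, and independent of the $Y_i'$.

**Step 2: proposals and measurements.** For each link, draw $U_i\sim\text{Bernoulli}(\eta)$ and $\lambda^2$ independent uniform proposals in $[0,1)$. For each proposal $y$ of a selected link and each $\ell<T$, we request two measurements from $G_v$, where $v=v_\ell(y)$:

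$$
W'_\ell\sim\mathcal N\{\theta_v^\top\phi_\ell(x_i'),\lambda^{-24}\},\qquad W_\ell\sim\mathcal N(\theta_v^\top\psi_{i\ell},\lambda^{-24}).
$$

Let $n_{iv}\le\lambda^2$ count the proposals of link $i$ that lie in $v$. The matrices $U_in_{iv}\Psi_{i\ell}$ are independent across $i$. Each of them, and the sum of their means, is $\preceq2^{-\ell}\lambda^{-38}\Sigma_\ell$. Apply Lemma A2 with $m=2^{-\ell}\lambda^{-37}$. Except with probability $\lambda Ne^{-\lambda/3}$, every node satisfies

$$
\lambda^{24}\sum_iU_in_{iv}\Psi_{i\ell}\preceq2\lambda^{-13}2^{-\ell}\Sigma_\ell\preceq\lambda^{-12}2^{-\ell}\Sigma_\ell .
$$

Lemma A1 then supplies all requested measurements, independently given the selections and proposals. At that cost, we may assume they are always available. The links are then independent.

**Step 3: an unbiased density estimate.** Fix a link and a proposal $y$. Put

$$
\hat a_\ell=r_\ell(y,W_\ell'),\qquad\hat b_\ell=r_\ell(y,W_\ell),\qquad\hat c_\ell=(1-\eta)\hat a_\ell+\eta\hat b_\ell,
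$$

and denote their means by $a_\ell,b_\ell,c_\ell$. Then $\prod a_\ell=p_\theta(y\mid x_i')$ and $\prod c_\ell=p_\theta(y\mid x_i)$. By independence across levels,

$$
F=\prod_\ell\hat a_\ell+\frac{\prod_\ell\hat c_\ell-\prod_\ell\hat a_\ell}{\eta}
=\prod_\ell\hat a_\ell+\sum_\ell(\hat b_\ell-\hat a_\ell)\prod_{k<\ell}\hat c_k\prod_{k>\ell}\hat a_k \tag{A5}
$$

has mean $p_i^*(y)$.

We show that $F$ rarely leaves $[0,2\lambda]$. The density $p_\theta(\cdot\mid x_i)$ is a mixture of $p_\theta(\cdot\mid x_i')$ and $p_i^*$, so it takes values in $[\lambda^{-1},\lambda]$. The partial products $A_\ell=\prod_{k<\ell}a_k$ and $C_\ell=\prod_{k<\ell}c_k$ are the averages of $p_\theta(\cdot\mid x_i')$ and $p_\theta(\cdot\mid x_i)$ over $v_\ell(y)$. Hence

$$
A_\ell,C_\ell\in[\lambda^{-1},\lambda],\qquad|C_\ell-A_\ell|\le\eta\lambda,\qquad a_\ell,c_\ell\in[\lambda^{-2},2].
$$

The identity $\eta(b_\ell-a_\ell)C_\ell=C_{\ell+1}-A_{\ell+1}-a_\ell(C_\ell-A_\ell)$ gives $|b_\ell-a_\ell|\le3\lambda^2$. Moreover, $\prod_{k<\ell}c_k\prod_{k>\ell}a_k\le\lambda^3$.

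Except with probability $4\lambda e^{-\lambda^2/8}$, all $\hat a_\ell,\hat b_\ell,\hat c_\ell$ are within $\lambda^{-11}$ of their means. Each product of factors $\hat a_k$ and $\hat c_k$ in (A5) then has relative error at most $2\lambda^{-8}$. Consequently $|F-p_i^*(y)|\le C\lambda^{-2}\le\lambda^{-1}$, and $F\in[0,2\lambda]$.

Independence across levels also gives $(\mathbb EF^2)^{1/2}\le C\lambda^6$. Let $\bar F$ be $F$ clipped to $[0,2\lambda]$. The Cauchy–Schwarz inequality yields $|\mathbb E\bar F-p_i^*(y)|\le e^{-\lambda}$.

**Step 4: rejection sampling.** For a selected link, accept each proposal with probability $\bar F/(2\lambda)$. Return the first accepted proposal, or an arbitrary value if there is none. With the exact acceptance probabilities $p_i^*(y)/(2\lambda)$, this would return a draw from $p_i^*$ except with probability

$$
\{1-1/(2\lambda)\}^{\lambda^2}\le e^{-\lambda/2}.
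$$

The actual output law is thus within $\lambda^2e^{-\lambda}+e^{-\lambda/2}$ of $p_i^*$. An unselected link keeps $Y_i'$, and

$$
(1-\eta)p_\theta(\cdot\mid x_i')+\eta p_i^*=p_\theta(\cdot\mid x_i).
$$

The errors from all steps sum to at most $C\lambda Ne^{-\lambda/5}\le1/N$. ∎

## A4. Technical details for smooth outcome distributions

### A4.1. Proof of Theorem 6(i)

Let $\varepsilon>0$ be small, depending on $d,s,\beta$, and let $N$ be large. Put $\delta=N^{\varepsilon-1/d}$ and $H_\ell=N^{6\varepsilon}(2^\ell/N)^{1/d}$. Let $T$ be the first level with $H_T>1$, so that

$$
N^{1-6d\varepsilon}<2^T\le2N^{1-6d\varepsilon}\le N.
$$

For $\ell<T$, partition $[0,1]^d$ into cubic cells of side $h_\ell\in[H_\ell/2,H_\ell]$. Let $\phi_\ell$ be a basis of the functions that are polynomials of degree at most $r$ on each cell. Note that $\delta/h_\ell\le2N^{-5\varepsilon}$.

**The design.** By equivalence of norms on polynomials, such a function $P$ has Lipschitz constant at most $Ch_\ell^{-1}\sup_Q|P|$ on a cell $Q$. There is thus an integer $J=J(d,r)$ such that, when $Q$ is divided into $J^d$ equal subcubes, $|P|\ge\sup_Q|P|/2$ on at least one of them.

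Bernstein's inequality and a union bound show that the following hold for all levels and cells, except with probability $CN^2\exp(-cN^\varepsilon)$:

* each cell contains at most $CNh_\ell^d$ units;
* at most $CN\delta h_\ell^{d-1}$ of those lie within $\delta$ of its boundary;
* each of its subcubes contains at least $cN^{1-\varepsilon}h_\ell^d$ reserve units;
* each cube of a fixed grid with side in $[\delta/2,\delta]$ contains more nonreserve controls than treated units.

The last statement uses $\mathbb P(Z=1\mid X)\le1/2-1/L$, and it gives a matching within distance $\delta$. Fix any such matching.

**Condition 2.** Write $\|P\|^2=\sum_Q\sup_Q|P|^2$. The quadratic form of $\Sigma_\ell$ at $P$ satisfies

$$
\sum_{j\in\mathcal R}P(X_j)^2\ge cN^{1-\varepsilon}h_\ell^d\|P\|^2\ge c\,2^\ell N^{5\varepsilon}\|P\|^2. \tag{A6}
$$

The form of a single reserve unit is at most $\|P\|^2$. That of $\Psi_{i\ell}$ is at most

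$$
3P(x_i')^2+2\eta^{-2}\{P(x_i)-P(x_i')\}^2\le CN^{4\varepsilon}\|P\|^2.
$$

To sum over links, use the Lipschitz bound for pairs inside one cell and the boundary counts for all other pairs. The form of $\eta\sum_i\Psi_{i\ell}$ is then at most

$$
CNh_\ell^d\Big(\eta+\frac{\delta}{\eta h_\ell}\Big)\|P\|^2\le CN^{1-2\varepsilon}h_\ell^d\|P\|^2.
$$

Comparison with (A6) proves Condition 2, since $CN^{-\varepsilon}\le\lambda^{-40}$.

**Approximation.** Let $\bar p_v(x)$ be the average of $p(\cdot\mid x)$ over a node $v$ of level $\ell$, with halves $v_-$ and $v_+$. The conditional probability of the right half is

$$
q_v=\frac12+\frac{\bar p_{v_+}-\bar p_{v_-}}{4\bar p_v}.
$$

Assumption 2 gives $\|q_v-1/2\|_s\le C2^{-\ell\beta}$, and it bounds $q_v$ and $1-q_v$ away from zero. Let $\theta_v^\top\phi_\ell$ be the Taylor polynomial of $q_v$ on each cell. Its error is at most $C2^{-\ell\beta}h_\ell^s$.

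With the true $q_v$, the product (4) equals $\bar p_{v_T(y)}(x)$, which is within $L2^{-T\beta}$ of $p(y\mid x)$. For $1\le2^\ell\le N$ we have $2^{-\ell\beta}(2^\ell/N)^{s/d}\le N^{-\min(s/d,\beta)}$. Therefore

$$
\sup|p_\theta-p|\le C\lambda N^{-\min(s/d,\beta)+6\varepsilon\max(s,d\beta)}\le N^{-1/2-\varepsilon}
$$

for small $\varepsilon$, because $\min(s/d,\beta)>1/2$. Thus $\mathcal E_\theta\le CN^{-2\varepsilon}$.

Finally, for small $\varepsilon$,

$$
\sup_y|p_\theta(y\mid x_i)-p_\theta(y\mid x_i')|\le C\delta^{\min(s,1)}+2N^{-1/2}=o(\eta).
$$

So $p_\theta$ and every $p_i^*$ take values in $[1/(2L),2L]\subset[\lambda^{-1},\lambda]$. Theorem 5 gives $\Delta\le CN^{-\varepsilon}$. ∎

### A4.2. Proof of Theorem 6(ii)

Let $X$ be uniform and $\mathbb P(Z=1\mid X,Y^0)=1/4$. Partition $[0,1]^d$ into $m^d$ cubes, where $m=\lceil N^{1/d}\rceil$. Let $b_Q$ be rescaled copies of one smooth bump, each supported inside its cube $Q$ and equal to one on the concentric cube of half the side. Let $S(y)=1$ for $y\ge1/2$ and $S(y)=-1$ otherwise. For independent uniform signs $\xi_Q$, set

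$$
p(y\mid x)=1+am^{-s}S(y)\sum_Q\xi_Qb_Q(x).
$$

For a small constant $a>0$, Assumption 2 holds for every choice of signs.

Call a treated unit *isolated* if it lies in the concentric cube of some $Q$ that contains no other unit. The number $n_0$ of isolated units has mean

$$
\frac{N}{4\cdot2^d}(1-m^{-d})^{N-1}\ge cN.
$$

Since $n_0\le N$, we have $n_0\ge cN/2$ with probability at least $c/2$.

Given the design, the signs of the isolated units' cubes are independent of all control outcomes, and hence of the output of any correction. Averaged over the signs, the products $\xi_{Q(i)}S(\tilde Y_i)$ for the isolated units are therefore independent uniform signs. Under exact matching they are independent with mean $am^{-s}$. By convexity of total variation and (A3), the average of $\Delta$ over the signs is at least

$$
1-\exp(-n_0a^2m^{-2s}/8).
$$

When $s\le d/2$ and $n_0\ge cN/2$, this is bounded away from zero. Taking the expectation over the design proves the claim. ∎
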